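\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}

\newcommand{\snapshot}[4]{%
\begin{scope}[xshift=#1]
  \foreach \i in {0,...,4} {\coordinate (v\i) at (0.85*\i,0);}
  \coordinate (w) at (1.7,0.85);
  \foreach \z in {#2} {\fill[blue!20] (\z) circle (0.3);}
  \draw (v0)--(v4) (v2)--(w);
  \foreach \z in {v0,v1,v2,v3,v4,w} {\draw[fill=white] (\z) circle (0.12);}
  \fill[red] (#3) circle (0.15);
  \foreach \z in {#4} {\fill[black] (\z) circle (0.15);}
  \foreach \i in {0,...,4} {\node at (0.85*\i,-0.55) {$v_{\i}$};}
  \node at (2.25,0.85) {$w$};
\end{scope}}

\title{\bf A simpler algorithm and proof for pebble motion\\ on trees with enough holes}
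\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{pebble motion on trees} (PMT) problem, $k$ labeled pebbles on an $n$-vertex tree must reach given targets, moving one at a time to adjacent empty vertices. Ardizzoni, Saccani, Consolini, Locatelli and Nebel proved that $O(knc+n^2)$ moves suffice whenever at least $c$ vertices are empty, where $c$ is a parameter of the tree that exceeds the maximum corridor length by at most two. We give a short, self-contained proof of their theorem. Its main tool is a connected set of $c+1$ vertices that holds a single pebble and slides along the tree by one local rule. Under the same assumption, we obtain plans with at most $10kc\delta$ moves, where $\delta<n$ is the diameter. This order of growth is already known from work of Nakamigawa and Sakuma; our contribution is the simpler argument.
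\end{abstract}

\section{Introduction}

Multi-Agent Path Finding (MAPF) asks how to route several agents through a graph so that no two of them collide. When the agents move one at a time, it is also known as pebble motion. On undirected graphs, the existence of a solution can be decided in polynomial time \citep{KMS}, whereas minimizing the number of moves is NP-hard even on trees \citep{Geft}.

This paper concerns \emph{pebble motion on trees} (PMT). There are $k$ distinct pebbles on distinct vertices of a tree with $n$ vertices, and the other vertices are \emph{holes}. A \emph{move} takes a pebble to an adjacent hole, and every pebble has to reach its own target. We look for a solution of guaranteed length, not for a shortest one. Trees are a basic case, since problems on general graphs can be translated into variants of PMT \citep{GH}.

\citet{KMS} showed that solvable instances need only $O(n^3)$ moves, and further algorithms for trees were given by \citet{AMPP} and \citet{KHS}. \citet[Theorem 5.2]{ASCLN} gave an explicit procedure that uses $O(knc+n^2)$ moves, provided there are at least $c$ holes. Here $c$ is essentially the maximum length of a corridor (see Section~\ref{sec:assum}). Their proof has five parts: an algorithm for unlabeled pebbles, a procedure that empties a prescribed subtree, a cover of each route by overlapping ``caterpillar sets'', a separate procedure for a pebble with too few holes ahead of it, and a four-case rule for deleting leaves.

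Later, \citet[Theorems 1 and 2]{NS} obtained stronger bounds under the same assumption. As outlined in their Section 1.4, their method combines a divide-and-conquer routing procedure with a centroid decomposition of the tree. A refined analysis gives, in our notation,
\[
O\bigl(k\delta+\min\{kc\delta,\ k^2\log(1+\min\{k,c\})\}\bigr)
\]
moves, where $\delta$ is the diameter.

Our aim is to prove the theorem of Ardizzoni et al.\ with as little machinery as possible, by means of a different procedure. As in their paper, we go through the \emph{motion planning} problem \citep{PRST}, in which only one marked pebble has a target. No result from the literature is used in the proofs.

\medskip
\noindent\textbf{Statement of contribution.} Assume that the tree has at least $c$ holes.
\begin{enumerate}
\item In Sections~\ref{sec:gather} and~\ref{sec:mp}, we solve the motion planning problem with at most $5c\delta$ moves. We grow a \emph{window} of $c$ holes next to the marked pebble, in whatever shape is closest at hand, and slide it to the target one vertex at a time. The route is not decomposed, and it does not matter on which side of the pebble the holes lie.
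\item In Section~\ref{sec:pmt}, we solve PMT with at most $10kc\delta$ moves, in time $O(knc)$. The intermediate targets are just the $k$ vertices farthest from an arbitrary root, so no case analysis is needed to choose them. We drive both the initial and the final configuration to these targets, so no algorithm for unlabeled pebbles is needed either.
\end{enumerate}

Several ingredients come from earlier work. Filling and deleting leaves one after another, and ending with a reversed plan, is the scheme of \citet{ASCLN}; leaf pruning and the shifting of holes go back to \citet{KMS}. The caterpillar sets of \citet{ASCLN} and the connected workspace of \citet{NS} also carry holes along the tree. Letting two pebbles pass each other at a junction is classical. In particular, our Procedure~A is a simple instance of the fact that two pebbles can be rearranged freely on a tree that is not a path, which \citet[Lemma 4.3]{Mil} uses in a feasibility proof. What we add is the window invariant, the reduction of every step to one or two uses of Procedure~A, and the observation that deleting vertices by depth preserves all that this requires.

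\section{Problem Definition}

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, and let $P=\{p_1,\dots,p_k\}$ be a nonempty set of pebbles. A \emph{configuration} is an injective map $\A:P\to V$, and its \emph{holes} are the $n-k$ vertices outside $\A(P)$. A \emph{move} $u\to v$ takes the pebble on $u$ to an adjacent hole $v$. A \emph{plan} $f$ is a sequence of moves, and $|f|$ is their number. The \emph{reverse} plan $f^{-1}$ lists the same moves in the opposite order and with the opposite direction. If $f$ leads from $\A$ to $\A'$, then $f^{-1}$ leads from $\A'$ to $\A$.

\begin{defn}[\textbf{PMT problem}]
Given configurations $\A^s$ and $\A^t$, find a plan that leads from $\A^s$ to $\A^t$.
\end{defn}

\begin{defn}[\textbf{Motion planning problem}]
Given a configuration, a marked pebble $\bar p$ and a vertex $t$, find a plan after which $\bar p$ is on $t$. The other pebbles may end anywhere.
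\end{defn}

\subsection{Notation}

We write $d(u,v)$ for the distance between two vertices and $\delta$ for the diameter of $T$. A set of vertices is identified with the subgraph it induces. A \emph{junction} is a vertex of degree at least three. A \emph{corridor} is a path whose two ends have degree different from two and whose inner vertices have degree two. Let $c_1$ be the maximum length (number of edges) of a corridor of $T$. Let $c_2$ be the maximum length of a corridor between two junctions, with $c_2=0$ if there is none.

\subsection{Assumptions}\label{sec:assum}

Our only assumption is that of \citet{ASCLN}:
\begin{equation}\label{ass}
n-k\ \ge\ c,\qquad\text{where}\qquad
c:=\begin{cases}
c_1, & \text{if $T$ is a path},\\
\max\{c_1+1,\ c_2+2\}, & \text{otherwise}.
\end{cases}
\end{equation}
The numbers $c$ and $\delta$ always refer to $T$, even when we work in a subtree. We use the definition of $c$ only through the following property of a subtree $T'$:
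\begin{quote}
(J)\quad Every path $v_0v_1\cdots v_{c+1}$ of $T'$ has a junction of $T'$ among $v_2,\dots,v_{c-1}$.
\end{quote}

\begin{prop}\label{prop:J}
The tree $T$ satisfies \textup{(J)}.
\end{prop}
\begin{proof}
If $T$ is a path, it has only $c+1$ vertices and there is nothing to prove. Otherwise $c\ge2$. If a path $v_0\cdots v_{c+1}$ violates (J), then $v_1\cdots v_c$ is contained in a corridor. This corridor has length at least $c-1>c_2$, so one of its ends is a leaf. None of $v_1,\dots,v_c$ is a leaf, so its length is at least $c>c_1$, a contradiction.
\end{proof}

\subsection{Basic plans}

We use two basic plans along the path from a vertex $v$ to a vertex $w$. Each takes $d(v,w)$ moves, and is empty if $v=w$.
\begin{enumerate}
\item \textsc{Bring hole from $w$ to $v$} applies if $w$ is the only hole on the path. Every pebble on the path advances one step towards $w$, starting with the closest to $w$. This leaves a hole on $v$.
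\item \textsc{Move pebble from $v$ to $w$} applies if $v$ is the only occupied vertex on the path. The pebble on $v$ walks to $w$.
\end{enumerate}

\section{Gather holes problem}\label{sec:gather}

In this section and the next, we work inside a subtree $T'$ of $T$ that satisfies (J) and contains the marked pebble $\bar p$ and at least $c$ holes. All vertices, degrees and moves are those of $T'$.

\begin{defn}
A \emph{window} is a connected set of $c+1$ vertices that contains $\bar p$ and no other pebble.
\end{defn}

The marked pebble can walk to any vertex of a window in at most $c$ moves. The following procedure creates a window.

\medskip
\noindent\textit{Gather holes procedure}
\begin{enumerate}
\item Let $S$ consist of the vertex occupied by $\bar p$.
\item Repeat $c$ times: among the holes outside $S$, choose one, $w$, that is closest to $S$. Let $v$ be the first vertex outside $S$ on the shortest path from $S$ to $w$. Bring the hole from $w$ to $v$, and add $v$ to $S$.
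\end{enumerate}

\begin{prop}\label{prop:gather}
The procedure produces a window $S$ with at most $c(\delta-1)$ moves, none of them by $\bar p$.
\end{prop}
\begin{proof}
Before each round, $S$ contains at most $c-1$ holes, so $w$ exists. The path from $v$ to $w$ avoids $S$, has length at most $\delta-1$, and contains no hole other than $w$, by the choice of $w$. Hence each round is feasible, leaves the contents of $S$ unchanged, and adds an adjacent hole to $S$.
\end{proof}

\section{Motion planning on trees}\label{sec:mp}

Let $S$ be a window and let $u\notin S$ be adjacent to $S$. We show how to obtain a window that contains $u$. The set $R=S\cup\{u\}$ is a tree with $c+2$ vertices, and $u$ is one of its leaves. We distinguish two cases, and the second reduces to the first.

\medskip
\noindent\textbf{Case A.} $R$ is not a path.

\smallskip
Then $R$ has at least three leaves. Let $x$ be any leaf of $R$ other than $u$.

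\medskip
\noindent\textit{Procedure A (add $u$, discard $x$)}
\begin{enumerate}
\item Move $\bar p$ to a leaf $y$ of $R$ other than $u$ and $x$.
\item If there is a pebble on $u$, move it to $x$.
\item Set $S=R\setminus\{x\}$.
\end{enumerate}

\begin{prop}\label{prop:A}
Procedure A produces a window containing $u$ with at most $2c$ moves.
\end{prop}
\begin{proof}
Step 1 takes place inside the window. The path from $u$ to $x$ lies in $R$ and avoids the leaf $y$, so it has at most $c$ edges and no pebble outside $u$. Hence Step 2 is feasible. Afterwards, $\bar p$ is the only pebble in $R\setminus\{x\}$, and this set is connected because $x$ is a leaf of $R$.
\end{proof}

\noindent\textbf{Case B.} $R$ is a path $v_0v_1\cdots v_{c+1}$, with $v_{c+1}=u$.

\smallskip
By (J), some $v_j$ with $2\le j\le c-1$ has a neighbor $w\notin R$. We let the window pass through $w$ (see Figure~\ref{fig:B}).

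\medskip
\noindent\textit{Procedure B}
\begin{enumerate}
\item Use Procedure A to add $w$ and discard $v_0$.
\item Use Procedure A to add $u$ and discard $w$.
\end{enumerate}

\begin{prop}\label{prop:B}
Procedure B produces a window containing $u$ with at most $4c$ moves.
\end{prop}
\begin{proof}
Since $j<c$, the tree $\{v_0,\dots,v_c,w\}$ has the three leaves $v_0$, $v_c$ and $w$. So Step 1 is in Case A, and it yields the window $\{v_1,\dots,v_c,w\}$. Since $j>1$, the tree $\{v_1,\dots,v_{c+1},w\}$ has the three leaves $v_1$, $u$ and $w$. So Step 2 is in Case A as well. Now apply Proposition~\ref{prop:A} to each step.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\snapshot{0cm}{v0,v1,v2,v3}{v0}{w,v4}
\snapshot{4.9cm}{v1,v2,v3,w}{v3}{v0,v4}
\snapshot{9.8cm}{v1,v2,v3,v4}{v1}{v0,w}
\node at (4.15,0.4) {$\Rightarrow$};
\node at (9.05,0.4) {$\Rightarrow$};
\end{tikzpicture}
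\caption{The two steps of Procedure B for $c=3$ and $u=v_4$. The window is shaded, the marked pebble is red, and the other pebbles are black.}
\label{fig:B}
\end{figure}

To reach a target $t$ in $T'$, we slide the window along the path to $t$.

\medskip
\noindent\textit{WINDOW algorithm}
\begin{enumerate}
\item Create a window $S$ with the Gather holes procedure. Let $u_0u_1\cdots u_m$ be the path from the position $u_0$ of $\bar p$ to $u_m=t$.
\item For $i=1,\dots,m$: if $u_i\notin S$, add $u_i$ to the window with Procedure A or B.
\item Move $\bar p$ to $t$.
\end{enumerate}

\begin{prop}\label{prop:mp}
If $T'$ satisfies \textup{(J)} and has at least $c$ holes, the WINDOW algorithm takes any pebble of $T'$ to any vertex of $T'$ with at most $5c\delta$ moves, all inside $T'$.
\end{prop}
\begin{proof}
The first window contains $u_0$. If the window contains $u_{i-1}$ before iteration $i$, then $u_i$ is in it or adjacent to it, so by Propositions~\ref{prop:A} and~\ref{prop:B} the window contains $u_i$ afterwards. Thus the last window contains $t$, and Step 3 is feasible. As $m\le\delta$, the number of moves is at most $c(\delta-1)+4c\delta+c=5c\delta$.
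\end{proof}

\section{Pebble motion on trees}\label{sec:pmt}

Root $T$ at any vertex, and list its vertices as $t_1,\dots,t_n$ in order of non-increasing depth. The \emph{intermediate target} of pebble $p_i$ is $t_i$. Let $T_i=\{t_i,\dots,t_n\}$. This is a subtree, since every vertex other than the root precedes its parent in the list.

\begin{prop}\label{prop:prune}
Every $T_i$ satisfies \textup{(J)}.
\end{prop}
\begin{proof}
Let $v_0\cdots v_{c+1}$ be a path of $T_i$. By Proposition~\ref{prop:J}, some $v_j$ with $2\le j\le c-1$ is a junction of $T$. At most one of $v_{j-1}$ and $v_{j+1}$ is the parent of $v_j$, so $v_{j-2}$ or $v_{j+2}$ is a grandchild of $v_j$. This grandchild lies in $T_i$ and is deeper than every neighbor of $v_j$ in $T$. Hence all these neighbors lie in $T_i$, and $v_j$ is a junction of $T_i$.
\end{proof}

\noindent\textit{Depth procedure for} PMT
\begin{enumerate}
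\item Start from $\A^s$. For $i=1,\dots,k$, take $p_i$ to $t_i$ with the WINDOW algorithm on $T_i$. Call the resulting plan $f$.
\item Do the same starting from $\A^t$. Call the resulting plan $g$.
\item Return $fg^{-1}$.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $T$ be a tree with $n\ge2$ vertices and diameter $\delta$, carrying $k\ge1$ pebbles, and assume \eqref{ass}. For any configurations $\A^s$ and $\A^t$, the Depth procedure returns a plan from $\A^s$ to $\A^t$ with at most $10kc\delta$ moves. In particular, its length complexity is $O(knc)$, and hence $O(knc+n^2)$.
\end{theorem}
\begin{proof}
Suppose that, before iteration $i$ of Step 1, the pebbles $p_1,\dots,p_{i-1}$ are on $t_1,\dots,t_{i-1}$. Then $T_i$ contains $p_i$ and all $n-k\ge c$ holes. By Propositions~\ref{prop:prune} and~\ref{prop:mp}, the iteration takes $p_i$ to $t_i$ with at most $5c\delta$ moves inside $T_i$, and so does not disturb the earlier pebbles. By induction, $f$ ends with every $p_i$ on $t_i$, and $|f|\le5kc\delta$. The same holds for $g$. Hence $fg^{-1}$ leads from $\A^s$ to $\A^t$, with at most $10kc\delta$ moves.
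\end{proof}

This completes the proof of the main result. We close with two further properties of the procedure. The second is the counterpart of \citet[Proposition 5.3]{ASCLN}.

\begin{prop}
Under the assumptions of Theorem~\ref{th:main}, the plan can be computed in time $O(knc)$, and it enters each vertex $O(kc)$ times.
\end{prop}
\begin{proof}
One breadth-first search gives the list $t_1,\dots,t_n$. It then suffices to show that each of the $2k$ runs of the WINDOW algorithm takes time $O(nc)$ and contains $O(c)$ basic plans through any given vertex $v$. Indeed, a basic plan enters $v$ at most once, and so does its reverse.

Building $T_i$ takes time $O(n)$, and so does each of the $c$ rounds of the Gather holes procedure. The edges of $R$ are found in time $O(c)$, by testing for each vertex of $R$ whether its parent is in $R$. In Case B, any three neighbors of $v_j$ include a valid $w$. So Procedures A and B take time $O(c)$, and a run takes time $O(nc)$.

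Steps 1 and 3 of the WINDOW algorithm consist of $c+1$ basic plans in total. Iteration $i$ of Step 2 consists of at most four, which all lie in a connected set of at most $c+3$ vertices containing $u_i$. They can therefore meet $v$ only if $d(v,u_i)\le c+2$. Since $u_0\cdots u_m$ is a path of a tree, this holds for at most $2c+5$ values of $i$.
\end{proof}

\section{Conclusion}

On a tree with at least $c$ holes, the motion planning problem can be solved with at most $5c\delta$ moves and PMT with at most $10kc\delta$ moves. This implies the $O(knc+n^2)$ theorem of \citet{ASCLN}. The proof rests on two facts about a path with $c+2$ vertices: it has a junction at distance at least two from both ends, and this junction survives the deletion of deepest vertices for as long as the path does.

We have not treated solvable instances that violate \eqref{ass}, nor the variant with trans-shipment vertices studied by \citet{ASCLN}. Our argument also does not give the logarithmic bound of \citet{NS}, which is stronger when $c$ and $k$ are both large. It would be interesting to know whether a window that carries many pebbles at once leads to a comparably short proof of that bound.

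\begin{thebibliography}{9}

\bibitem[Ardizzoni et~al.(2024)]{ASCLN}
Ardizzoni, S., Saccani, I., Consolini, L., Locatelli, M., \& Nebel, B. (2024).
An algorithm with improved complexity for pebble motion/multi-agent path finding on trees.
\emph{Journal of Artificial Intelligence Research}, 79, 483--514.
Statement numbers refer to the preprint arXiv:2307.12770.

\bibitem[Auletta et~al.(1999)]{AMPP}
Auletta, V., Monti, A., Parente, M., \& Persiano, P. (1999).
A linear-time algorithm for the feasibility of pebble motion on trees.
\emph{Algorithmica}, 23, 223--245.

\bibitem[Geft(2026)]{Geft}
Geft, T. (2026).
Hardness of multi-agent path finding on trees: A unified approach.
\emph{European Symposium on Algorithms (ESA)}. arXiv:2606.06686.

\bibitem[Goraly and Hassin(2010)]{GH}
Goraly, G., \& Hassin, R. (2010).
Multi-color pebble motion on graphs.
\emph{Algorithmica}, 58, 610--636.

\bibitem[Khorshid et~al.(2011)]{KHS}
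Khorshid, M. M., Holte, R. C., \& Sturtevant, N. (2011).
A polynomial-time algorithm for non-optimal multi-agent pathfinding.
\emph{Symposium on Combinatorial Search (SoCS)}.

\bibitem[Kornhauser et~al.(1984)]{KMS}
Kornhauser, D., Miller, G., \& Spirakis, P. (1984).
Coordinating pebble motion on graphs, the diameter of permutation groups, and applications.
\emph{25th Symposium on Foundations of Computer Science (FOCS)}, 241--250.

\bibitem[Milojevi\'c(2022)]{Mil}
Milojevi\'c, A. (2022).
Connectivity of old and new models of friends-and-strangers graphs.
arXiv:2210.03864.

\bibitem[Nakamigawa and Sakuma(2025)]{NS}
Nakamigawa, T., \& Sakuma, T. (2025).
A structural characterization of cubic complexity in pebble motion.
arXiv:2503.20550, revised version.

\bibitem[Papadimitriou et~al.(1994)]{PRST}
Papadimitriou, C. H., Raghavan, P., Sudan, M., \& Tamaki, H. (1994).
Motion planning on a graph.
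\emph{35th Symposium on Foundations of Computer Science (FOCS)}, 511--520.

\end{thebibliography}

\end{document}
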